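# A Short Analysis of Density-friendly Graph Decomposition via Monotonicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The density-friendly decomposition arranges the nodes of a graph in layers of decreasing density. Danisch, Chan and Sozio [WWW 2017] showed that the vector $r^G$ of layer densities solves a quadratic program. They also showed that a synchronous Frank-Wolfe algorithm is within Euclidean distance $\epsilon$ of $r^G$ after more than $4\Delta\sum_e w_e^2/\epsilon^2$ iterations, where $\Delta$ is the maximum degree, and that every so-called stable subset belongs to the decomposition. We give a short, self-contained proof of these three statements. The first follows from a classical counting argument. The other two follow from a single monotonicity inequality, by which each new term in the accumulated error of the algorithm makes a non-acute angle with the sum of the earlier terms. No linear programming duality, curvature constant or Frank-Wolfe convergence theorem is needed. The proof applies to finite hypergraphs with non-negative weights, and it improves the constant $4$ to $4/3$.

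## 1. INTRODUCTION

A densest subgraph describes only one region of a network. The locally-dense decomposition of Tatti and Gionis [14] describes the whole network, by a chain of subgraphs that become sparser as they grow.

Danisch, Chan and Sozio [7] computed this decomposition on very large graphs with a simple rule. Every edge sends its weight to its least loaded node, and the resulting loads are averaged with the previous ones. Their main result is that the loads converge, at an explicit rate, to the vector $r^G$ that encodes the decomposition [7, Corollaries 4.4 and 4.9]. They also give a test, called stability, that certifies a member of the chain [7, Lemma 4.11].

Their analysis is less direct than the rule. It identifies the optimum of a convex program by linear programming duality on a sequence of quotient graphs. It then bounds the objective gap with a general Frank-Wolfe theorem and a Hessian estimate, and converts that gap into a distance. The stability test needs a further argument, in which two auxiliary programs are solved and their optima are combined.

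In this paper we follow the error vector itself. Suppose that $r$ is the current load vector, and that $s$ is the load vector obtained when every edge chooses its least loaded node. The key observation is that

$$\langle r-r^G,\ s-r^G\rangle\le 0 .$$

The squared errors of successive steps therefore at worst add up, and the rate of convergence comes from the sum $1^2+2^2+\dots+(t+1)^2$. The two-line lemma behind this inequality also proves the stability test, when it is applied to indicator vectors.

**Related work.** The decomposition is a special case of Fujishige's theory of lexicographically optimal bases [8], as Harb, Quanrud and Chekuri [10, 11] pointed out. The optimal solutions of the convex program appear as balanced assignments in the work of Hajek [9], as locally fair orientations in [6], and as locally maximin allocations in [4, 5]. Our identification of the optimum (Section 4.1) uses the exchange step of [7, Lemma 4.2], followed by a count over level sets in the manner of Fujishige. We claim no novelty for that part.

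Later convergence proofs for this algorithm and its relatives [1, 4, 5, 11] still go through the general Frank-Wolfe analysis, as presented for instance by Jaggi [12]. The shortest route we know is that of [11, Section 3.3], which combines this analysis with Fujishige's theorem. Written out, its convergence part has four steps:

1. Bound the progress of one iteration using a curvature constant.
2. Compare the linearized gap with the objective gap.
3. Solve the resulting recurrence.
4. Pass from the objective gap to the distance.

We replace these steps by the displayed inequality and a telescoping sum.

Both of our tools are classical. Lemma 4.3 is the monotonicity of subdifferentials [13], in the special case of a support function. Summing squares under an angle condition is the argument of Blackwell's approachability theorem [3]. It is also familiar from herding, which Bach, Lacoste-Julien and Obozinski [2] related to the Frank-Wolfe method. In those settings the target is given, and the algorithm uses it to choose each step. Our contribution is to notice that the algorithm of [7] meets Blackwell's condition for the target $r^G$, which it does not know, and that the same lemma handles stable subsets. We are not aware of an earlier analysis along these lines.

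Section 2 defines the decomposition, and Section 3 recalls the algorithm and the stability test. Section 4 states and proves the theorem, without using any cited result.

## 2. PRELIMINARIES

Let $G=(V,E,w)$ have a finite non-empty node set $V$. Each edge $e\in E$ is a non-empty subset of $V$ with a weight $w_e\ge0$, so self-loops and hyperedges are allowed. Let $\Delta$ be the largest number of edges containing one node, and put

$$M:=\Delta\sum_{e\in E}w_e^2 .$$

For $S\subseteq V$, we write $E(S)$ for the set of edges contained in $S$, and $\mathbf 1_S$ for the indicator vector of $S$. All norms are Euclidean. The *level sets* of $x\in\mathbb R^V$ are the non-empty sets of the form $\{u:x(u)\ge\lambda\}$.

**Definition 2.1 (Additional Density)** *For $B\subseteq V$ and non-empty $X\subseteq V\setminus B$, let*

$$\rho(X|B):=\frac{w\big(E(B\cup X)\setminus E(B)\big)}{|X|}.$$

In the terminology of [7], this is the density of $X$ in the quotient graph $G\setminus B$. The next definition is therefore the same as [7, Definition 2.3].

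**Definition 2.2 (Diminishingly-Dense Decomposition)** *Start with $B_0:=\emptyset$. While $B_{i-1}\ne V$, let $\rho_i$ be the maximum of $\rho(X|B_{i-1})$ over non-empty $X\subseteq V\setminus B_{i-1}$. Let $S_i$ be the maximizer that contains all other maximizers, and put $B_i:=B_{i-1}\cup S_i$. The decomposition is the resulting chain $B_0\subsetneq B_1\subsetneq\dots\subsetneq B_k=V$. The maximal density vector $r^G\in\mathbb R^V$ takes the value $\rho_i$ on $S_i$.*

The existence of $S_i$ and the inequalities $\rho_1>\dots>\rho_k$ will both come out of the proof of Lemma 4.2.

## 3. ALGORITHMS

An *allocation* $\alpha$ divides the weight of each edge among the nodes of that edge. Formally, it consists of numbers $\alpha^e_u\ge0$, for $u\in e\in E$, with $\sum_{u\in e}\alpha^e_u=w_e$. We say that $e$ *pays* $u$ if $\alpha_u^e>0$. The allocations form a non-empty compact convex set $\mathcal D(G)$. The *load vector* of $\alpha$ is given by

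$$r^\alpha(u):=\sum_{e\ni u}\alpha^e_u .$$

**Definition 3.1 (Greedy Allocation)** *An allocation is greedy for $x\in\mathbb R^V$ if $x(u)=\min_{v\in e}x(v)$ whenever $e$ pays $u$.*

### 3.1 Frank-Wolfe Based Algorithm

> **Algorithm 1**
>
> Choose any $\alpha^{(0)}\in\mathcal D(G)$, and let $r^{(0)}$ be its load vector.
>
> For $t=1,2,\dots$:
>
> 1. Choose an allocation $\widehat\alpha^{(t)}$ that is greedy for $r^{(t-1)}$.
> 2. Put $\alpha^{(t)}:=(1-\gamma_t)\,\alpha^{(t-1)}+\gamma_t\,\widehat\alpha^{(t)}$, where $\gamma_t:=\frac2{t+2}$.
> 3. Let $r^{(t)}$ be the load vector of $\alpha^{(t)}$.

Algorithm 1 of [7] is the case in which $\alpha^{(0)}$ splits each edge evenly, and $\widehat\alpha^{(t)}$ gives each edge entirely to one of its least loaded nodes.

### 3.2 Verification of the Decomposition

The following test from [7] recognizes members of the chain from an allocation that need not be optimal.

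**Definition 3.2 (Stable Subset)** *A non-empty set $B\subseteq V$ is stable for $\alpha\in\mathcal D(G)$ if*

*(a) every node of $B$ has a strictly larger load than every node outside $B$, and*

*(b) only edges contained in $B$ pay nodes of $B$.*

## 4. ANALYSIS

Let $\mathsf{CP}(G)$ be the problem of minimizing $\|r^\alpha\|^2$ over $\alpha\in\mathcal D(G)$. It has an optimal solution by compactness. The three parts of the following theorem contain Corollary 4.4, Corollary 4.9 and Lemma 4.11 of [7], respectively.

**Theorem 4.1** *Let $G$ be a finite hypergraph with non-negative edge weights.*

1. *Every optimal solution of $\mathsf{CP}(G)$ has load vector $r^G$, and the level sets of $r^G$ are $B_1,\dots,B_k$.*
2. *In every run of Algorithm 1 and for every $t\ge0$,*
$$\|r^{(t)}-r^G\|^2\le\frac{4\Delta\sum_{e\in E}w_e^2}{3(t+1)} .$$
*In particular, for $\epsilon>0$ we have $\|r^{(t)}-r^G\|\le\epsilon$ whenever $t\ge \frac43\Delta\sum_e w_e^2/\epsilon^2$.*
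3. *A set that is stable for some allocation is one of $B_1,\dots,B_k$.*

### 4.1 Properties of an Optimal Solution

The first lemma proves part 1.

**Lemma 4.2 (Optimal Loads)** *Let $\alpha^*$ be an optimal solution of $\mathsf{CP}(G)$, with load vector $r^*$. Then $\alpha^*$ is greedy for $r^*$. Moreover, $r^*=r^G$, and its level sets are $B_1,\dots,B_k$.*

PROOF. Suppose that $e$ pays $u$ although $r^*(v)<r^*(u)$ for some $v\in e$. Moving a small amount $\delta>0$ of this payment to $v$ lowers the objective by $2\delta\,(r^*(u)-r^*(v)-\delta)>0$, which is impossible. So $\alpha^*$ is greedy for $r^*$.

Let $\lambda$ be a value of $r^*$, and put $B:=\{u:r^*(u)>\lambda\}$ and $S:=\{u:r^*(u)=\lambda\}$. Take a non-empty $X\subseteq V\setminus B$. An edge of $E(B\cup X)\setminus E(B)$ meets $X$, where the loads are smaller than in $B$, so it gives all its weight to $X$. Hence

$$w\big(E(B\cup X)\setminus E(B)\big)\ \le\ \sum_{u\in X}r^*(u)\ \le\ \lambda|X| .$$

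The second inequality is strict unless $X\subseteq S$. For $X=S$ both are equalities, because an edge that pays a node of $S$ has minimum load $\lambda$ and so belongs to $E(B\cup S)\setminus E(B)$.

Thus the maximum of $\rho(\cdot|B)$ is $\lambda$, and $S$ is a maximizer that contains all the others. Taking the values $\lambda$ of $r^*$ in decreasing order therefore reproduces the steps of Definition 2.2. □

From now on we fix an optimal solution $\alpha^*$. We use only that its load vector is $r^G$ and that it is greedy for $r^G$.

### 4.2 Monotonicity of Greedy Allocations

**Lemma 4.3 (Monotonicity)** *If $\alpha$ is greedy for $x$ and $\beta$ is greedy for $y$, then*

$$\langle x-y,\ r^\alpha-r^\beta\rangle\le0 .$$

PROOF. We have

$$\langle x,r^\alpha\rangle=\sum_{e}w_e\min_{u\in e}x(u)\le\sum_e\sum_{u\in e}\beta^e_u\,x(u)=\langle x,r^\beta\rangle .$$

By symmetry, $\langle y,r^\beta\rangle\le\langle y,r^\alpha\rangle$. Add the two inequalities. □

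We will always apply this lemma with $\beta=\alpha^*$.

### 4.3 Rate of Convergence

PROOF OF THEOREM 4.1, PART 2. Let $s$ be the load vector of any allocation $\alpha$. Since $\alpha$ is greedy for the zero vector, Lemma 4.3 gives $\langle r^G,s-r^G\rangle\ge0$. This inequality, followed by Cauchy-Schwarz at each node, yields

$$\|s-r^G\|^2\ \le\ \|s\|^2\ \le\ \Delta\sum_e\sum_{u\in e}(\alpha^e_u)^2\ \le\ M. \tag{1}$$

Now let $s^{(t)}$ be the load vector of $\widehat\alpha^{(t)}$, and put $z_t:=\binom{t+2}{2}\,(r^{(t)}-r^G)$. The update rule $(t+2)\,r^{(t)}=t\,r^{(t-1)}+2s^{(t)}$ becomes

$$z_t=z_{t-1}+(t+1)\,(s^{(t)}-r^G).$$

By Lemma 4.3 with $x=r^{(t-1)}$ and $y=r^G$, the two terms on the right have a non-positive inner product. So (1) gives $\|z_t\|^2\le\|z_{t-1}\|^2+(t+1)^2M$, and it also gives $\|z_0\|^2\le M$. Therefore

$$\|r^{(t)}-r^G\|^2\ \le\ \frac{1^2+\dots+(t+1)^2}{\binom{t+2}2^2}\,M\ =\ \frac{2(2t+3)\,M}{3(t+1)(t+2)}\ \le\ \frac{4M}{3(t+1)} .\qquad□$$

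**Remark 4.4 (Plain Averaging)** With step size $\gamma_t=\frac1{t+1}$, the vectors $z_t:=(t+1)(r^{(t)}-r^G)$ satisfy $z_t=z_{t-1}+(s^{(t)}-r^G)$. The same proof then gives $\|r^{(t)}-r^G\|^2\le M/(t+1)$. For this step size the general bound of [11, Theorem 8] has an extra logarithmic factor, although it also controls the objective gap and allows inexact steps.

### 4.4 Characterization of Locally-Dense Subsets

PROOF OF THEOREM 4.1, PART 3. Let $B$ be stable for $\alpha$, and put $r:=r^\alpha$ and $\lambda:=\min_{u\in B}r(u)$. Condition (a) says that $B=\{u:r(u)\ge\lambda\}$. Condition (b) says that $\alpha$ is greedy for $\mathbf 1_B$.

Let $L:=\{u:r^G(u)\ge\lambda\}$. A node that minimizes $r^G$ on an edge also minimizes $\mathbf 1_L$ on it, so $\alpha^*$ is greedy for $\mathbf 1_L$. By Lemma 4.3,

$$0\ \ge\ \langle\mathbf 1_B-\mathbf 1_L,\ r-r^G\rangle=\sum_{u\in B\setminus L}\big(r(u)-r^G(u)\big)+\sum_{u\in L\setminus B}\big(r^G(u)-r(u)\big).$$

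Each summand is a number at least $\lambda$ minus a number below $\lambda$, so it is positive. Both sums must therefore be empty. Hence $B=L$ is a level set of $r^G$, and part 1 applies. □

This completes the proof of the theorem. It remains only to connect it with the original terminology of [14], which the proof did not need. A non-empty set $W$ is *locally dense* if $\rho(X|W\setminus X)>\rho(Y|W)$ for all non-empty $X\subseteq W$ and all non-empty $Y\subseteq V\setminus W$. We recover [7, Corollary 2.13] as follows.

**Corollary 4.5 (Equivalence of Decompositions)** *The locally dense sets are exactly $B_1,\dots,B_k$.*

PROOF. Under $\alpha^*$, a non-empty $X\subseteq B_i$ is paid only by edges that lie in $B_i$ and meet $X$. All its loads are at least $\rho_i$, so

$$\rho(X|B_i\setminus X)\ge\rho_i. \tag{2}$$

Every non-empty $Y\subseteq V\setminus B_i$ has $\rho(Y|B_i)\le\rho_{i+1}<\rho_i$. Hence $B_i$ is locally dense.

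Conversely, let $W$ be locally dense. Take the least $i$ with $W\subseteq B_i$, and put $X:=W\cap S_i\neq\emptyset$. Since $W\setminus X\subseteq B_{i-1}$, we have $\rho(X|W\setminus X)\le\rho(X|B_{i-1})\le\rho_i$. If $Y:=B_i\setminus W$ were non-empty, (2) would give $\rho(Y|W)\ge\rho_i$, contradicting local density. So $W=B_i$. □

## 5. CONCLUSION AND FUTURE WORK

An optimal allocation is greedy for its own loads. Comparing it with the greedy step of the algorithm gives the rate of convergence, and comparing it with an allocation that has a stable subset justifies the stability test.

Our convergence proof requires all edges to use the same load vector within an iteration, as in the theorem of [7]. It would be interesting to find an equally short analysis of the asynchronous variant used in their experiments, and of the peeling algorithm Greedy++ studied in [11].
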